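# Nested Belief Is Undecidable in Asynchronous Full-Information Systems with Three Agents and One Byzantine Fault

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a byzantine distributed system acts on beliefs that it must derive from its local history. Schlögl and Schmid gave sufficient conditions for such beliefs that can be checked in finite time. We show that, for general nested beliefs, no checkable condition is both sufficient and necessary, even when the system is completely fixed. We study the asynchronous full-information protocol on a complete network, with binary initial values and at least three kinds of external events. For all $n\ge3$ agents and $f\ge1$ byzantine faults, with or without signatures, every arithmetical set reduces to the question of whether an agent believes one fixed formula. This formula involves neither time nor common knowledge. In the absence of fairness assumptions, we also prove that belief is decidable under crash and omission faults, for two agents without signatures, and for positive formulas.

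## 1 Introduction

Since the work of Halpern and Moses [9] and Chandy and Misra [3], distributed protocols have been analyzed in terms of what their agents know [6]. By the Knowledge of Preconditions Principle [15], an agent may act only when it knows the preconditions of its action. This suggests a recipe for optimal protocols: let the agents exchange their complete histories, and let each act as soon as it has the required knowledge [2, 17]. The recipe presupposes that an agent can work out from its history what it knows.

In byzantine systems, an agent cannot rule out being faulty itself. Knowledge is therefore replaced by *belief* $B_i\varphi=K_i(\mathit{correct}_i\to\varphi)$ [16] and *hope* $H_i\varphi=\mathit{correct}_i\to B_i\varphi$ [11]. Kuznets, Prosperi, Schmid and Fruzsa [12] found a necessary condition for learning of an event. Schlögl and Schmid [20] found sufficient conditions for believing a persistent formula, that is, one that stays true once it is true. They applied these to faults, to events, and to the beliefs of other agents. Their conditions are checked on the local history, without building the infinite Kripke model. They set the question of necessity aside, because its answer depends on the particular system.

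In this paper, we remove this dependence by fixing the canonical system, the asynchronous full-information protocol, and ask: *Can an agent determine from its history whether it believes a given formula?*

Known results offer some grounds for optimism. In synchronous omission models, the knowledge tests needed for simultaneous actions are computable, though sometimes NP-hard [17]. Nested knowledge is decidable in finite environments [14] and in models of gossip [1, 4]. The classical undecidability results for epistemic logic use common knowledge [14], or combine it with time and arbitrary valuations [10]. Undecidability results for task solvability [7, 19] concern the existence of a protocol, rather than the beliefs held in a given one. To our knowledge, the question above has not been answered.

*Detailed contributions:* For the model of Section 2, which has a complete network, at least three kinds of external events and no fairness assumption, we prove the following.

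1. Let $n\ge3$ and $f\ge1$, with or without signatures. For every arithmetical set $S$, there is a formula $\varphi_S$ without temporal operators such that an agent $a$ believes $\varphi_S$ at a certain history $e_m$ iff $m\in S$. The history $e_m$ consists of $m+2$ empty steps followed by one event. The same holds for a persistent formula.
2. Under the same assumptions, there is a persistent formula that is believed at infinitely many $e_m$, although every checkable sufficient condition recognizes only finitely many of them. Moreover, validity of non-temporal formulas is exactly as hard as true arithmetic, so it has no effective axiomatization.
3. Belief is decidable under crash and omission faults, for $n=2$ without signatures, and for positive formulas. In particular, without signatures, byzantine belief is decidable *if and only if $f=0$ or $n=2$*.

The hardness comes from fault detection. A byzantine agent can send a version of its history that branches off at a point of its choice. Whether this lie conflicts with what another agent has received reveals how far that agent's information reaches. By nesting beliefs, an agent can reason about all such hypothetical lies, and thereby compare positions in a history exactly. This suffices to verify a computation encoded in a message pattern. No fault has to occur in the actual run.

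Our hard formulas are constructed for the purpose, and by item 3 they need negation. Beliefs of the specific kinds treated in [20] are positive, and lie on the decidable side.

*Paper organization:* Section 2 defines the model. Section 3 shows how histories can store pointers, and Section 4 shows how beliefs can compare them. Section 5 contains the undecidability results and Section 6 the decidable cases. Section 7 concludes. The proofs are given in the appendix.

## 2 The Basic Model

We use a streamlined version of the framework of [11]. The main simplification is that an agent broadcasts its new history at the end of each step, so send actions need not be recorded.

There is a set $\mathcal A=\{1,\dots,n\}$ of $n\ge2$ **agents**, of which at most $f$ become faulty. There is also a finite set $O$ of **external events**, which we assume throughout to contain three distinct events $o_1,o_2,o_3$.

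A **history** with **owner** $i$, or $i$-history, is a finite sequence $h=(\beta,X_1,\dots,X_m)$ tagged with $i$. Here $\beta\in\{0,1\}$ is the initial value. Each **step** $X_k$ is a finite set of events and **messages**, and a message is, inductively, a history of another agent. The history is **initial** if $m=0$. It **contains** $o\in O$ if $o\in X_k$ for some $k$.

We write $|h|=m+1$, $h\cdot X$ for appending a step, $h^-$ for removing the last entry, and $\preceq$ for the prefix order. The empty sequence $\bot$ is below every history, and its children are the initial histories. By a prefix of a history we mean a nonempty one.

The set $\mathrm{past}(h)$ is the least set that contains $h$ and is closed under taking prefixes and messages. A **fork** is a pair of incomparable histories with the same owner. A history, or a set of histories, is **consistent** if the union of the pasts contains no fork. For consistent $h$, let $\mathrm{last}_j(h)$ be the longest $j$-history in $\mathrm{past}(h)$, or $\bot$ if there is none. We put $\mathrm{last}_j(\bot)=\bot$.

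A **run** is an infinite sequence of tuples $(F,h_1,\dots,h_n)$, where $F$ is the set of faulty agents. It starts with $F=\varnothing$ and initial histories. In each round, the environment may first enlarge $F$, subject to $|F|\le f$. Then any set of agents append one step each. A faulty agent may append any step. A correct agent may append any events and any **available** messages:

- A message of a correct agent is available iff it is a prefix of that agent's history at the start of the round.
- In the **unsigned** model, every message of a faulty agent is available.
- In the **signed** model, a message of a faulty agent is available iff every history in its past that has a correct owner is available.

Messages can thus be lost, delayed, reordered and duplicated. A **state** is a tuple that occurs in some run.

**Epistemics.** Formulas are built from the atoms $\mathit{correct}_j$, $\mathit{init}_j(\beta)$ and $\mathit{occurred}_j(o)$ by $\neg$, $\wedge$, $K_i$ and $\Box$. The atoms say, respectively, that $j\notin F$, that $h_j$ has initial value $\beta$, and that $h_j$ contains $o$. We put $\mathit{faulty}_j=\neg\mathit{correct}_j$. The operator $K_i$ ranges over all points of all runs at which $i$ has the same history. The operator $\Box$ means "now and at all later times of this run".

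The truth of a $\Box$-free formula depends only on the state. A formula is **$i$-local** if its truth depends only on $h_i$, and we then evaluate it at $i$-histories. For $i\notin F$, define
$$\langle i\rangle^F\varphi=\neg B_i\neg\Big(\varphi\wedge\bigwedge_{j\in F}\mathit{faulty}_j\wedge\bigwedge_{j\notin F}\mathit{correct}_j\Big),\qquad [i]^F\varphi=\neg\langle i\rangle^F\neg\varphi .$$
We omit the superscript when $F=\varnothing$. For $\Box$-free $\varphi$, the formula $\langle i\rangle^F\varphi$ holds at $h$ iff $\varphi$ holds in some state with fault set $F$ in which $i$ has history $h$.

The following notion adapts the reliable causal cone of [12]. Let $h$ be an $i$-history and $i\notin F$. In the unsigned model, $\mathrm{cone}_F(h)$ is the least set that contains $h$ and is closed under taking prefixes and taking messages with owner outside $F$. In the signed model, it consists of all members of $\mathrm{past}(h)$ with owner outside $F$. In both models, $\mathrm{cone}_\varnothing(h)=\mathrm{past}(h)$.

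We call $F$ **viable** for $h$ if $i\notin F$, $|F|\le f$, and $\mathrm{cone}_F(h)$ has no fork. A **minimal state** for $(h,F)$ then has fault set $F$ and gives each agent its longest history in $\mathrm{cone}_F(h)$. An agent without such a history gets either of its initial histories.

**Lemma 2.1.**

(a) *A tuple $(F,h_1,\dots,h_n)$ with $|F|\le f$ is a state iff, for every $i\notin F$, each member of $\mathrm{cone}_F(h_i)$ is a prefix of its owner's history.*

(b) *Agent $i\notin F$ has history $h$ in some state with fault set $F$ iff $F$ is viable for $h$. In this case, the minimal states for $(h,F)$ are such states, and every such state extends a minimal one agent by agent.*

For $0\le k\le3$, let $M^j_k=\bigwedge_{l=1}^k\mathit{occurred}_j(o_l)$. Lemma 2.1(b) immediately gives three tests.

**Corollary 2.2.** *At an $i$-history $h$:*

(a) *$\langle i\rangle\top$ holds iff $h$ is consistent.*

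(b) *For viable $F$, $j\notin F$ and $k\ge1$, the formula $[i]^FM^j_k$ holds iff some $j$-history in $\mathrm{cone}_F(h)$ contains $o_1,\dots,o_k$.*

(c) *$\mathit{new}_i(j):=\langle i\rangle\mathit{init}_j(0)\wedge\langle i\rangle\mathit{init}_j(1)$ holds iff $h$ is consistent and $\mathrm{last}_j(h)=\bot$.*

## 3 Basics of Storing Pointers in Histories

In Sections 3–5, we assume $n\ge3$ and $f\ge1$. All statements apply to both the signed and the unsigned model. We fix distinct agents $a,b,p$. The conversation between $a$ and $b$ will carry data, and $p$ will hold pointers into it. For $q\in\{a,b\}$, we write $\bar q$ for the other one of these two agents.

An asynchronous agent never knows the current history of another agent. It can, however, know that history up to the first occurrence of an event.

**Definition 3.1.** For $k\ge1$, the **$k$-th record** of a history is its shortest prefix containing $o_1,\dots,o_k$, if there is one. A history is **marked** if it contains $o_1$ or $o_2$.

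**Definition 3.2.** For $q\in\{a,b\}$, a $q$-history is **bare** if it is consistent and its past consists of $q$-histories and unmarked $\bar q$-histories. It is **pure** if it is bare and unmarked. A $p$-history is **tidy** if it is consistent and its past consists of $p$-histories and pure histories.

These three properties pass to prefixes, and everything in the past of a pure history is pure. Put $U_q=\neg\mathit{occurred}_q(o_1)\wedge\neg\mathit{occurred}_q(o_2)$. By Lemma 2.1(b) and Corollary 2.2, bareness and tidiness are expressed by
$$\mathit{bare}_q=\langle q\rangle U_{\bar q}\wedge\bigwedge_{j\notin\{a,b\}}\mathit{new}_q(j),$$
$$\mathit{tidy}=\langle p\rangle(\mathit{bare}_a\wedge U_a\wedge\mathit{bare}_b\wedge U_b)\wedge\bigwedge_{j\notin\{a,b,p\}}\mathit{new}_p(j).$$

Our data structure is the set $T$ of pure $a$-histories, together with the function
$$g(x)=\mathrm{last}_a(\mathrm{last}_b(x))\in T\cup\{\bot\}.$$
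Thus $g(x)$ is the longest prefix of $x$ that $b$ has acknowledged in $x$.

**Lemma 3.3.** *The function $g$ is monotone, and $g(x)\prec x$ for all $x\in T$. If $x\in T$ and $g(x)\preceq v\preceq x$, then $x$ has a child $x'\in T$ with $g(x')=v$.*

Two nested possibilities let an agent discard what it has learned after a record. For $q\in\{a,b\}$, $F\in\{\varnothing,\{\bar q\}\}$, $m\ge1$, $k\ge0$ and a $\Box$-free $q$-local formula $\psi$, define
$$\mathrm{Rew}^F_q(m,k,\psi)=\langle q\rangle^F\Big([p]^FM^q_m\wedge\langle p\rangle^F\big([q]^FM^p_k\wedge\psi\big)\Big).$$
The records of $p$ are denoted by $r_1,r_2,r_3$. We write $y\oplus r_k$ for $y\cdot\{r_k\}$ if $k\ge1$, and for $y$ if $k=0$.

**Lemma 3.4 (Rewinding).** *Let $F$ be viable for a $q$-history $y$ with $m$-th record $y_m$. Let $s$ be the longest $p$-history in $\mathrm{cone}_F(y)$, or $\bot$.*

(a) *If $\mathrm{Rew}^F_q(m,k,\psi)$ holds at $y$, then $[q]^FM^p_k\wedge\psi$ holds at some $y'\succeq y_m$ for which $F$ is viable and every $p$-history in $\mathrm{cone}_F(y')$ is comparable with $s$.*

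(b) *Let $s$ be tidy or $\bot$, and let it have a $k$-th record $r_k$ if $k\ge1$. If $\psi$ holds at $y_m\oplus r_k$, then $\mathrm{Rew}^F_q(m,k,\psi)$ holds at $y$.*

Comparable histories agree on every record that both possess. Hence part (a) says that rewinding does not alter the records it keeps.

**Definition 3.5.** For $0\le k\le3$, a **$k$-frame** is a consistent $a$-history $h$ such that:

- $h$ has a first record $\hat w$, which is bare and does not contain $o_2$;
- $\mathrm{last}_p(h)$ is tidy and contains, among $o_1,o_2,o_3$, exactly $o_1,\dots,o_k$. For $k=0$, it may also be $\bot$.

Let $r_1,\dots,r_k$ be the records of $\mathrm{last}_p(h)$, and put $x_i=\mathrm{last}_a(r_i)$ and $w=\hat w^-$. The frame **represents** $(x_1,\dots,x_k;w)$ if, for all $i\le k$,
$$x_i\ne\bot,\qquad \mathrm{last}_b(r_i)=\mathrm{last}_b(x_i),\qquad r_i\text{ contains no }o_l\text{ with }i<l\le3 .$$

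In this case, $x_1\preceq\dots\preceq x_k\preceq w$ are members of $T$, because the $x_i$ are unmarked prefixes of $h$. Moreover,
$$\mathrm{past}(r_i)=\{\text{prefixes of }r_i\}\cup\mathrm{past}(x_i).\tag{1}$$

**Lemma 3.6.** *An $a$-history is a $k$-frame iff it satisfies*
$$\mathit{fr}_k=M^a_1\wedge[a]M^p_k\wedge\langle a\rangle\Big(\mathit{tidy}\wedge\bigwedge_{k<l\le3}\neg\mathit{occurred}_p(o_l)\Big)\wedge\mathrm{Rew}_a\big(1,0,\mathit{bare}_a\wedge\neg\mathit{occurred}_a(o_2)\big).$$

## 4 Belief About Equivocation

In this section, we compare pointers. This is the only place where byzantine faults are used. We ask whether a faulty $\bar q$ could tell $q$ a lie that conflicts with a given record of $p$.

For $q\in\{a,b\}$, $F=\{\bar q\}$, $m\in\{1,2\}$, $i,j\ge1$ and $l=\max(i,j)$, define
$$C(m,i)=\mathrm{Rew}^F_q(m,i,\langle q\rangle\top),$$
$$\theta=M^q_2\wedge[q]^FM^p_l\wedge\mathrm{Rew}^F_q(2,0,\mathit{bare}_q)\wedge C(m,j)\wedge\neg C(2,i),$$
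$$\mathrm{Probe}_q(m,j,i)=\mathrm{Rew}_a\big(1,l,\langle a\rangle(\mathit{tidy}\wedge\langle p\rangle^F\theta)\big).$$
Informally, the probe says that $q$ might have a bare second record that conflicts with $r_i$, while its $m$-th record is consistent with $r_j$.

**Lemma 4.1 (Comparing pointers).** *Let $h$ be a $k$-frame and $1\le i\le j\le k$.*

(a) *$\mathrm{Probe}_q(1,j,i)$ holds at $h$ iff $\mathrm{last}_{\bar q}(r_i)\not\preceq\mathrm{last}_{\bar q}(\mathrm{last}_q(r_j))$.*

(b) *Let $h$ represent $(x_1,\dots,x_k;w)$. If $\mathrm{Probe}_b(2,i,j)$ holds at $h$, then $x_i\prec x_j$. Conversely, it holds at $h$ if $g(x_j)\preceq x_i\prec x_j$.*

With these comparisons, beliefs can simulate a logic that has a stack of three pointers.

**Definition 4.2.** A **pointer formula** of arity $k\in\{0,1,2,3\}$ is evaluated at tuples $x_1\preceq\dots\preceq x_k\preceq w$ in $T$. The formulas of arity $k$ are generated by Boolean operations from:

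- the atoms $x_i\prec x_j$ and $x_i\preceq g(x_j)$, for $i<j\le k$;
- $\mathrm{pop}\,\psi$, for $\psi$ of arity $k-1$, which evaluates $\psi$ at $(x_1,\dots,x_{k-1};w)$;
- $\exists x_{k+1}\,\psi$, for $\psi$ of arity $k+1\le3$, where $x_k\preceq x_{k+1}\preceq w$;
- $\exists w\,\psi$, for $\psi$ of arity $k$, which replaces $w$ by any $w'\in T$ with $x_k\preceq w'$.

For $k=0$, the conditions involving $x_k$ are dropped.

**Theorem 4.3.** *From a pointer formula $\psi$ of arity $k$, one can compute a $\Box$-free $a$-local formula $\psi^*$ with the following property. If $h$ represents $(x_1,\dots,x_k;w)$, then $\psi^*$ holds at $h$ iff $\psi$ holds at $(x_1,\dots,x_k;w)$.*

## 5 Belief Gain About Arithmetic

We now turn to the expressive power of pointer formulas. Call $P\subseteq T$ **definable** if some pointer formula of arity $0$ holds exactly for $w\in P$. Call $x\in T$ **plain** if $g(x)=\bot$, and **active** if $g(x)\ne g(x^-)$.

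**Lemma 5.1.** *The sets of plain and of active histories are definable. If $P$ and $Q$ are definable, then so are, effectively, their Boolean combinations and:*

(a) *the set of extensions, and the set of prefixes, of members of $P$;*

(b) *$g^{-1}(P)$ and $g(P)\setminus\{\bot\}$;*

(c) *the set of $w$ whose longest proper prefix in $Q$ exists and lies in $P$;*

(d) *the set of $w$ such that $g(w^-)\prec x\prec g(w)$ for some $x\in Q$.*

We represent numbers by lengths. For $S\subseteq\mathbb N$, let $[S]$ be the set of plain $x\in T$ with $|x|-3\in S$. If $b$'s acknowledgments lag behind at a constant distance, then $g$ links each entry of a computation table to the previous row. This yields the next lemma.

**Lemma 5.2.** *Let $R\subseteq\{(m,k)\in\mathbb N^2:m<k\}$ be recursively enumerable, and let $[S']$ be definable. Then $[S]$ is definable for $S=\{m:(\exists k\in S')\ (m,k)\in R\}$. A definition can be computed from a machine for $R$ and a definition of $[S']$.*

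A set is *arithmetical* if it is first-order definable in $(\mathbb N,+,\times)$. Let $e_m$ be the $a$-history with initial value $0$ that consists of $m+2$ empty steps followed by the step $\{o_1\}$. It occurs in a run without faults and without any message delivery.

**Theorem 5.3.** *Let $n\ge3$ and $f\ge1$, in the signed or the unsigned model. From an arithmetical definition of $S\subseteq\mathbb N$, one can compute a $\Box$-free formula $\varphi_S$ and a persistent formula $\varphi'_S$ such that, for all $m$,*
$$m\in S\iff B_a\varphi_S\text{ holds at }e_m\iff B_a\varphi'_S\text{ holds at }e_m .$$

A **checkable sufficient condition** for $B_a\varphi$ is an algorithm that accepts only histories at which $B_a\varphi$ holds. It need not halt on the histories it does not accept.

**Corollary 5.4.** *Let $n\ge3$ and $f\ge1$, in the signed or the unsigned model.*

(a) *There is a formula $\varphi$ such that $B_a\varphi$ holds at infinitely many $e_m$, but every checkable sufficient condition for $B_a\varphi$ accepts only finitely many $e_m$. In particular, it is undecidable whether $B_a\varphi$ holds at a given history. One can take $\varphi$ to be $\Box$-free or, alternatively, persistent.*

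(b) *The set of valid $\Box$-free formulas is many-one equivalent to the first-order theory of $(\mathbb N,+,\times)$. Hence no effective proof system derives exactly these formulas.*

The proofs use only the set of states and the fact that histories grow. Theorem 5.3 and Corollary 5.4 therefore remain true under any liveness assumption that excludes no finite prefix of a run, such as fair scheduling or eventual delivery.

## 6 Decidable Cases of Belief Gain

In this section, we show that byzantine faults and negation are both needed for undecidability, and that in the unsigned model so is the third agent. We say that *belief is decidable* if one algorithm, given $\varphi$ and an $i$-history $h$ occurring in the system, decides whether $B_i\varphi$ holds at $h$.

In the **benign** model, faulty agents obey the same rules on steps and available messages as correct ones. This covers omission faults, since messages can be lost. In its crash variant, faulty agents take no further steps. The next theorem uses finite types in the spirit of van der Meyden's $k$-trees [14].

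**Theorem 6.1.** *In the benign model and in its crash variant, belief is decidable for all $n$ and $f$. For each $k$, agents can even evaluate all their beliefs of knowledge depth at most $k$ while storing and sending only values from a fixed finite set.*

**Theorem 6.2.** *In the unsigned byzantine model with $n=2$, belief is decidable for every $f$.*

For $f=0$, the byzantine and benign models coincide. Together with Corollary 5.4, we obtain a complete classification.

**Corollary 6.3.** *In the unsigned byzantine model, belief is decidable iff $f=0$ or $n=2$.*

A formula is **positive** if it is built from the atoms and the formulas $\mathit{faulty}_j$ by $\wedge$, $\vee$, $B_j$ and $\Box$. Positive formulas are closed under hope, since $H_j\varphi$ is equivalent to $\mathit{faulty}_j\vee B_j\varphi$. They express faultiness, occurrence of an event at a correct agent, and belief in such facts by a group of agents that stay correct forever.

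A **continuation** of a state is a suffix of a run that starts with this state. It is **idle** if no agent takes a step in it, although agents may still become faulty.

**Theorem 6.4.** *Let $n$ and $f$ be arbitrary, in the signed or the unsigned model, and let $\varphi$ be positive. Then $B_i\varphi$ holds at $h$ iff, for every $F$ viable for $h$, the formula $\varphi$ holds at the start of every idle continuation of every minimal state for $(h,F)$. This condition is decidable.*

For example, $i$ believes $\mathit{faulty}_j$ iff $j$ belongs to every viable set. It believes that $o$ occurred at a correct agent iff every viable set leaves a history containing $o$ in the cone. The latter special case is the full-information form of the known cut conditions of [12, 13].

## 7 Conclusions

We showed that, in the asynchronous full-information protocol with at least three agents, the mere possibility of one byzantine fault raises nested belief from finite-state to the full strength of arithmetic. Signatures do not help, because equivocation alone causes the jump. Checkable conditions for gaining belief must therefore, in general, be merely sufficient, as those of [20] are, or be confined to a fragment such as the positive formulas. We leave open the least nesting depth at which undecidability appears, and whether the positive fragment stays decidable when eventual common hope [8] and liveness assumptions are added.

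## A Proofs for Section 2

The *size* of a history is the number of symbols needed to write it out. Every other member of $\mathrm{past}(u)$ is smaller than $u$. Also, $u\in\mathrm{cone}_F(h)$ implies $\mathrm{cone}_F(u)\subseteq\mathrm{cone}_F(h)$.

**Proof of Lemma 2.1.**

1. The condition in (a) holds initially, and enlarging $F$ only shrinks cones. A step of a correct agent adds its new history and the cones of the messages of correct agents. In the signed model, it also adds the histories with correct owners that occur in the pasts of the other messages. By availability and induction, all of these are prefixes of their owners' histories.
2. Conversely, assume the condition. Make $F$ faulty in the first round. Then create the non-initial prefixes of $h_1,\dots,h_n$, one per round, in order of size. When a prefix $u$ of a correct agent is created, every other member of $\mathrm{cone}_F(u)$ already exists. Hence the messages in its last step are available.
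3. For (b), part (a) shows that $F$ must be viable, and that every state in question extends a minimal one. If $F$ is viable, a minimal state satisfies (a), because the cones of its correct agents add only initial histories to $\mathrm{cone}_F(h)$. The longest $i$-history in this cone is $h$, since all others are smaller and comparable with $h$. ∎

## B Proofs for Section 3

**Proof of Lemma 3.3.** Pasts grow along a history, so $g$ is monotone. If $g(x)\ne\bot$, it is smaller than $x$ and comparable with it, so $g(x)\prec x$.

If $v=g(x)$, take $x'=x\cdot\varnothing$. Otherwise, let $u=\mathrm{last}_b(x)$, replaced by an initial $b$-history if it is $\bot$, and take $x'=x\cdot\{u\cdot\{v\}\}$. The past of $x'$ consists of the prefixes of $x'$ and of $u\cdot\{v\}$. Thus $x'$ is pure and $g(x')=v$. ∎

**Proof of Lemma 3.4.** For (a):

1. In the state witnessing $\langle q\rangle^F$, agent $q$ has $y$, so $p$ has some $s'\succeq s$.
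2. By Corollary 2.2(b), $\mathrm{cone}_F(s')$ includes a prefix of $y$ containing $o_1,\dots,o_m$. Hence it includes $y_m$.
3. In the state witnessing $\langle p\rangle^F$, agent $p$ still has $s'$, so $q$ has some $y'\succeq y_m$.
4. All $p$-histories in $\mathrm{cone}_F(y')$ are prefixes of $s'$, and therefore comparable with $s$.

For (b):

1. Start in a minimal state for $(y,F)$, and let $p$ append $\{y_m\}$, obtaining $s'$. This state satisfies $[p]^FM^q_m$, and is our witness for $\langle q\rangle^F$.
2. The $q$-histories in $\mathrm{cone}_F(s)$ are unmarked prefixes of $y$. So the longest $q$-history in $\mathrm{cone}_F(s')$ is $y_m$.
3. In a minimal state for $(s',F)$, agent $q$ therefore has $y_m$. If $k\ge1$, let it append $\{r_k\}$. This state witnesses $\langle p\rangle^F$. ∎

We will use the following consequence of (a) and (b).

(∗) If $s$ is tidy or $\bot$, and the truth of $\psi$ passes to prefixes, then $\mathrm{Rew}^F_q(m,0,\psi)$ holds at $y$ iff $\psi$ holds at $y_m$.

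**Proof of Lemma 3.6.** By Lemma 2.1(b) and Corollary 2.2, the first three conjuncts hold iff $h$ is consistent, has a first record, and meets the condition on $\mathrm{last}_p(h)$. Given this, (∗) shows that the fourth conjunct expresses the condition on $\hat w$. ∎

## C Proofs for Section 4

**Proof of Lemma 4.1.** In steps 1–3, the indices $i,j\le k$ may come in either order, and $l=\max(i,j)$. A *witness* for $\mathrm{Probe}_q(m,j,i)$ is a bare $q$-history $y_2$ that is its own second record, with first record $y_1$, such that $\{y_m,r_j\}$ is consistent and $\{y_2,r_i\}$ is not.

1. *The meaning of $\theta$.* Consider a state with fault set $F=\{\bar q\}$ in which $p$ has a tidy extension of $r_l$. Let $q$ have a history $y$ with records $y_1,y_2$ and with $r_l\in\mathrm{cone}_F(y)$. The longest $p$-history in this cone is tidy. We claim that, for $d\in\{1,2\}$ and $t\le l$, the formula $C(d,t)$ holds at $y$ iff $\{y_d,r_t\}$ is consistent.

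   If $C(d,t)$ holds, Lemma 3.4(a) gives a consistent history with both $y_d$ and $r_t$ in its past. Conversely, let $\{y_d,r_t\}$ be consistent. The $q$-histories in $\mathrm{past}(r_t)$ are unmarked and comparable with the marked history $y_d$, so they are prefixes of it. Hence $y_d\cdot\{r_t\}$ is consistent, and Lemma 3.4(b) gives $C(d,t)$.

   With (∗), it follows that $\theta$ holds at $y$ iff $y_2$ is a witness.

2. *If the probe holds at $h$, there is a witness.* By Lemma 3.4(a), the formula $\langle a\rangle(\mathit{tidy}\wedge\langle p\rangle^F\theta)$ holds at a history with $r_l$ in its past. So $\theta$ holds in a state with fault set $F$ in which $p$ has a tidy extension of $r_l$. The first two conjuncts of $\theta$ put us in the situation of step 1.

3. *A witness with $\mathrm{last}_q(r_l)\preceq y_2$ makes the probe true at $h$.* By Lemma 3.4(b), it suffices to verify the inner formula at $\hat w\cdot\{r_l\}$. This history is consistent. In its fault-free minimal states, $p$ has the tidy history $r_l$, because $\hat w$ is bare. Now take fault set $F$, give $r_l$ to $p$, give $y_2\cdot\{r_l\}$ to $q$, and give initial histories to all other agents. By Lemma 2.1(a), this is a state in both models. By step 1, it satisfies $\theta$.

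From now on, let $i\le j$, and put $u=\mathrm{last}_q(r_j)$.

4. *Constructing a lie.* Let $v'$ be a $\bar q$-history in $\mathrm{past}(r_j)$, and let $\mathrm{last}_{\bar q}(u)\preceq v\prec v'$. One of $v\cdot\varnothing$ and $v\cdot\{o_3\}$ forms a fork with $v'$; if $v=\bot$, one of the two initial histories does. Call it $z$. Put
$$y_1=u\cdot\{o_1\},\qquad y_2=y_1\cdot\{o_2,z\},$$
starting from an initial history if $u=\bot$. The past of $y_2$ consists of the prefixes of $y_2$ and of $z$. So $y_2$ is bare, extends $u$, and has records $y_1,y_2$. The set $\{y_1,r_j\}$ is consistent. For $t\le j$, the set $\{y_2,r_t\}$ is consistent iff $\mathrm{last}_{\bar q}(r_t)$ is comparable with $z$.

5. *Part (a), "if".* The histories $v=\mathrm{last}_{\bar q}(u)$ and $v'=\mathrm{last}_{\bar q}(r_i)$ are comparable, since $r_j$ is consistent. If $v'\not\preceq v$, then $v\prec v'$. Step 4 yields a witness, and step 3 applies.

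6. *Part (a), "only if".* Take a witness by step 2. The marked history $y_1$ is comparable with the unmarked $u$, so $u\preceq y_1\preceq y_2$. Suppose that $\mathrm{last}_{\bar q}(r_i)\preceq\mathrm{last}_{\bar q}(u)$. Then all $a$- and $b$-histories in $\mathrm{past}(r_i)$ lie in $\mathrm{past}(y_2)$. As $y_2$ is bare and $r_i$ is tidy, $\{y_2,r_i\}$ is consistent, a contradiction.

7. *Part (b).* If $x_i=x_j$, then by (1) a bare history is consistent with $r_i$ iff it is consistent with $r_j$. So there is no witness, and the probe fails by step 2. If $g(x_j)\preceq x_i\prec x_j$, note that $\mathrm{last}_a(u)=g(x_j)$ for $q=b$. Step 4 with $v=x_i$ and $v'=x_j$ gives a history $y_2$ that is consistent with $r_i$ but not with $r_j$. Step 3 applies. ∎

**Proof of Theorem 4.3.** The translation commutes with Boolean operations. For formulas of arity $k$, put
$$\begin{aligned}
(x_i\preceq g(x_j))^*&=\neg\mathrm{Probe}_b(1,j,i),\\
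(x_i\prec x_j)^*&=\mathrm{Probe}_b(2,i,j)\vee\neg\mathrm{Probe}_b(1,j,i),\\
(\mathrm{pop}\,\psi)^*&=\mathrm{Rew}_a(1,k-1,\ \mathit{fr}_{k-1}\wedge\psi^*),\\
(\exists x_{k+1}\,\psi)^*&=\mathrm{Rew}_a\big(1,k,\ \mathrm{Rew}_a(1,k+1,\ \mathit{fr}_{k+1}\wedge G_{k+1}\wedge\psi^*)\big),\\
(\exists w\,\psi)^*&=\mathrm{Rew}_a\big(1,k,\ \langle a\rangle\langle p\rangle(\mathit{fr}_k\wedge\psi^*)\big),
\end{aligned}$$
where $G_t=\neg\mathrm{Probe}_a(1,t,t)\wedge\mathrm{Probe}_b(1,t,t)$. At a $t$-frame, Lemma 4.1(a) shows that the first conjunct of $G_t$ means $\mathrm{last}_b(r_t)=\mathrm{last}_b(x_t)$. Given this, the second means $x_t\not\preceq g(x_t)$, that is, $x_t\ne\bot$.

We argue by induction on the formula. Let $h$ represent $(x_1,\dots,x_k;w)$. For each $t\le k$, the history $\hat w\oplus r_t$ then represents $(x_1,\dots,x_t;w)$.

1. *Atoms.* The first clause is Lemma 4.1(a), since $\mathrm{last}_b(r_j)=\mathrm{last}_b(x_j)$. In the second clause, each disjunct implies $x_i\prec x_j$. Conversely, if $x_i\prec x_j$, then either $x_i\preceq g(x_j)$, or $g(x_j)\prec x_i$ and Lemma 4.1(b) applies.

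2. *Pop.* By Lemma 3.4(a), a frame witnessing the translation has the same $\hat w$ and the same $r_1,\dots,r_{k-1}$. So it represents $(x_1,\dots,x_{k-1};w)$. For the converse, apply Lemma 3.4(b) to $\hat w\oplus r_{k-1}$.

3. *From $(\exists x_{k+1}\psi)^*$ to $\exists x_{k+1}\psi$.* Two applications of Lemma 3.4(a) give a $(k+1)$-frame that satisfies $G_{k+1}\wedge\psi^*$ and has the same $\hat w,r_1,\dots,r_k$. It represents $(x_1,\dots,x_k,x;w)$ for some $x$.

4. *From $\exists x_{k+1}\psi$ to $(\exists x_{k+1}\psi)^*$.* Let $x$ be a suitable value. By Lemma 3.4(b), it suffices to verify the inner $\mathrm{Rew}$ formula at $\hat w\oplus r_k$. In a fault-free minimal state for this history, $p$ has $r_k$; for $k=0$, let $r_0$ denote its initial history. Let $p$ move to $r_{k+1}=r_k\cdot\{x,o_{k+1}\}$ and then append $\{\hat w\}$. This state witnesses $\langle a\rangle$. In a fault-free minimal state for $p$'s new history, $a$ has $\hat w$. Let $a$ append $\{r_{k+1}\}$. By (1), the result represents $(x_1,\dots,x_k,x;w)$. So this state witnesses $\langle p\rangle$.

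5. *From $(\exists w\,\psi)^*$ to $\exists w\,\psi$.* By Lemma 3.4(a), agent $p$ has the records $r_1,\dots,r_k$ in the states witnessing $\langle a\rangle\langle p\rangle$. The final frame therefore represents $(x_1,\dots,x_k;w')$ for some $w'$.

6. *From $\exists w\,\psi$ to $(\exists w\,\psi)^*$.* Let $w'$ be a suitable value. Again it suffices to work at $\hat w\oplus r_k$, where a fault-free minimal state serves as witness for $\langle a\rangle$. Keep $p$'s history. Give $(w'\cdot\{o_1\})\oplus r_k$ to $a$, give $\mathrm{last}_b(w')$ to $b$ if it is not $\bot$, and give initial histories to the remaining agents. By (1) and Lemma 2.1(a), this is a fault-free state. In it, $a$'s history represents $(x_1,\dots,x_k;w')$. ∎

## D Proofs for Section 5

**Proof of Lemma 5.1.** We leave $\mathrm{pop}$ implicit and identify a definable set with its formula. For $k\in\{1,2\}$, the following are formulas of arity $k$:
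$$\begin{aligned}
x_k\prec w&:\quad\exists x_{k+1}\ (x_k\prec x_{k+1}),\\
x_k\preceq g(w)&:\quad\exists x_{k+1}\ (x_k\preceq g(x_{k+1})),\\
x_k\in P&:\quad\exists w\ (\neg(x_k\prec w)\wedge P).
\end{aligned}$$
The following have arity $1$:
$$\begin{aligned}
x_1\preceq g(w^-)&:\quad\exists x_2\ (x_1\preceq g(x_2)\wedge x_2\prec w),\\
x_1=g(w)&:\quad x_1\preceq g(w)\wedge\neg\exists x_2\ (x_1\prec x_2\wedge x_2\preceq g(w)).
\end{aligned}$$
They have the indicated meanings by Lemma 3.3. Since $P$ is evaluated after all pointers have been popped, three pointers suffice at any depth of nesting. The required sets are defined as follows.

- Extensions: $\exists x_1\,(x_1\in P)$.
- Prefixes: $\exists x_1\,(\neg(x_1\prec w)\wedge\exists w\,P)$.
- Preimage: $\exists x_1\,(x_1=g(w)\wedge x_1\in P)$.
- Image: $\exists x_1\,(\neg(x_1\prec w)\wedge\exists w\,(x_1=g(w)\wedge P))$.
- Part (c): $\exists x_1\,(x_1\prec w\wedge x_1\in P\cap Q\wedge\neg\exists x_2\,(x_1\prec x_2\wedge x_2\prec w\wedge x_2\in Q))$.
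- Part (d): $\exists x_1\,(x_1\in Q\wedge\neg(x_1\preceq g(w^-))\wedge\exists x_2\,(x_1\prec x_2\wedge x_2\preceq g(w)))$.
- Plain: $\neg\exists x_1\,(x_1\preceq g(w))$.
- Active: $\exists x_1\,(x_1\preceq g(w)\wedge\neg(x_1\preceq g(w^-)))$. ∎

**Proof of Lemma 5.2.**

1. *Computation tables.* Take a deterministic Turing machine with a one-way infinite tape that accepts $\circ^m\,\alpha\,\bullet^{k-m-1}\,\gamma$ iff $(m,k)\in R$. For $W\ge k+3$, write its configurations as rows of $W+1$ letters. Each row begins with two separators $\#$, and the control state is attached to the scanned letter. The first row is
$$\ell_0\cdots\ell_W=\#\,\#\,\triangleright\,\circ^m\,\alpha\,\bullet^{k-m-1}\,\gamma\,\sqcup\cdots\sqcup .$$
Here $\sqcup$ is the blank, and $\triangleright$ is the left end marker carrying the non-accepting start state. Thus $\ell_{m+3}=\alpha$ and $\ell_{k+3}=\gamma$. Separators never change, and a head that moves onto a separator disappears.

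   Concatenate the rows and put $\ell_{-1}=\#$. As usual, a function $\delta$ that depends only on the machine gives
$$\ell_j=\delta(\ell_{j-W-2},\ell_{j-W-1},\ell_{j-W})\qquad(j>W).\tag{2}$$
We have $(m,k)\in R$ iff, for some $W$, a letter with the accepting state appears. Identify the finitely many letters with natural numbers so that $\#=0$.

2. *Cells.* Call $u\in T$ a *cell* if it is plain or active. For a non-initial cell $u$, let $\pi(u)$ be its longest proper prefix that is a cell, and let its *label* be $\lambda(u)=|u|-|\pi(u)|-1$. By Lemma 5.1(c) with $Q=T$, the cells with any given label form a definable set. By the same item, definable sets are closed under preimages of $\pi$. A *first-row cell* is an active $u$ with $g(u)$ plain.

3. *Good histories.* Call $w\in T$ *good* if:

   (i) for every active $u\preceq w$, the history $g(u)$ is a cell, and no cell lies strictly between $g(u^-)$ and $g(u)$;

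   (ii) for every first-row cell $u\preceq w$ with $\pi(u)$ active, the pair $\lambda(\pi u)\,\lambda(u)$ occurs as a factor of a word in $\#\,\triangleright\,\circ^*\,\alpha\,\bullet^*\,\gamma\,\sqcup^*$;

   (iii) some first-row cell $u\preceq w$ has label $\gamma$ and satisfies $g(u)\in[S']$;

   (iv) for every active $u\preceq w$ with $g(u)$ active, $\lambda(u)=\delta\big(\lambda(\pi^2g(u)),\lambda(\pi g(u)),\lambda(g(u))\big)$;

   (v) $w$ is active, and its label carries the accepting state.

   Only finitely many labels are involved. By Lemma 5.1, the good histories form a definable set. So does the set $A$ of first-row cells with label $\alpha$ that have a good extension, and so does $g(A)$. We show that $g(A)=[S]$.

4. *$g(A)\subseteq[S]$.* Let $w$ be good, and let $c_1\prec c_2\prec\cdots$ be the cells among its prefixes. By monotonicity, the plain ones form an initial segment $c_1,\dots,c_W$, with $|c_j|=j$. The value of $g$ changes only at active histories. So (i) gives $g(c_{W+j})=c_j$ by induction on $j\ge1$.

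   Put $\ell_j=\lambda(c_{W+j})$. The first non-plain prefix is active, so $\ell_1=\#$. By (ii), no first-row label is accepting, and so by (v) there are more than $W$ active cells. By (ii) and (iii), $\ell_1\cdots\ell_W$ is as in step 1 for some $m<k$ with $k\in S'$. In particular, $W\ge4$, and the plain cells $c_{W-1},c_W$ have labels $\ell_{-1}=\ell_0=\#$.

   Now (iv) is exactly (2), and (v) gives $(m,k)\in R$. Hence $m\in S$. The only first-row cell below $w$ with label $\alpha$ is mapped by $g$ to $c_{m+3}\in[S]$.

5. *$[S]\subseteq g(A)$.* Let $x$ be plain with $|x|=m+3$, and let $k\in S'$ and $(m,k)\in R$. Choose $W$ large enough for the accepting computation. By Lemma 3.3, extend $x$ to a plain history of length $W$. Then, for $j=1,2,\dots$, append $\ell_j$ steps that leave $g$ unchanged, followed by one step that moves $g$ to the $j$-th cell. This cell already exists, so Lemma 3.3 applies. As $\ell_1=0$, the steps that leave $g$ unchanged create no cells, and the $j$-th active cell has label $\ell_j$. Stop at the first accepting letter. The result is good, and its first-row cell with label $\alpha$ is mapped to $x$. ∎

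**Proof of Theorem 5.3.**

1. The set $[\mathbb N]$ of plain histories of length at least $3$ is definable by Lemma 5.1. Hence, if $[S]$ is definable, so is $[\mathbb N\setminus S]=[\mathbb N]\setminus[S]$.
2. If $S$ is decidable, then $[S]$ is definable, by Lemma 5.2 with $S'=\mathbb N$ and $R=\{(m,m+1):m\in S\}$.
3. Lemma 5.2 with $R=\{(m,2^m(2j+1)):m,j\in\mathbb N\}$ shows that definability passes from $S'$ to its projection $\{m:\exists j\ 2^m(2j+1)\in S'\}$.
4. By prenex normal form, every arithmetical set arises effectively from a decidable set by complements and such projections. So we can compute a pointer formula $\psi_S$ defining $[S]$. Put $\varphi_S=\psi_S^*$.
5. The history $e_m$ is a $0$-frame representing the plain history $e_m^-$ of length $m+3$. By Theorem 4.3, $\varphi_S$ holds at $e_m$ iff $m\in S$. Since $\varphi_S$ is $a$-local and $\varnothing$ is viable for $e_m$, the same is true of $B_a\varphi_S$.
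6. The formula $\varphi'_S=\Box(\mathit{fr}_0\to\varphi_S)$ is persistent. Every $0$-frame extending $e_m$ has first record $e_m$, so it satisfies $\varphi_S$ iff $m\in S$. As $e_m$ is itself such a frame, $B_a\varphi'_S$ holds at $e_m$ iff $m\in S$. ∎

**Proof of Corollary 5.4.** For (a), Post [18] constructed a recursively enumerable set whose complement $S$ is infinite but has no infinite recursively enumerable subset. Take $\varphi=\varphi_S$ or $\varphi=\varphi'_S$. The numbers $m$ for which a checkable sufficient condition accepts $e_m$ form a recursively enumerable subset of $S$. Hence there are only finitely many.

For (b), the states form a decidable set of finite objects, by Lemma 2.1. So validity of a $\Box$-free formula translates effectively into a sentence of arithmetic. Conversely, given a sentence $\chi$, let $S=\{m:\chi\}$, which is $\mathbb N$ or $\varnothing$. By Theorem 4.3, the formula $\mathit{fr}_0\to(\exists w\,\psi_S)^*$ is valid iff $\chi$ is true. Finally, the true sentences of arithmetic are not recursively enumerable [5]. ∎

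## E Proofs for Section 6

**Proof of Theorem 6.1.** Let $\tau_0(h)$ consist of the owner of $h$, its initial value, and the set of events it contains. Put
$$\tau_{k+1}(h)=\big(\tau_k(h),\ \{\tau_k(u):u\in\mathrm{past}(h)\}\big).$$
Each $\tau_k$ has a finite range. The *$k$-summary* of a state consists of $F$ and, for every agent, the $\tau_k$-value of its history and the set of $\tau_k$-values of the prefixes of that history.

1. By induction on $k$, the value $\tau_k(h\cdot X)$ is computable from $\tau_k(h)$, the events in $X$, and the set of $\tau_k$-values of the messages in $X$.
2. The available messages are exactly the prefixes of the current histories. So the $k$-summary of a state determines the set of $k$-summaries of its successors. The sequences of summaries along the continuations of a state are therefore exactly the infinite paths from its summary in a computable finite graph.
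3. The benign states are the fault-free states with an arbitrary fault set of size at most $f$ attached. By Lemma 2.1 and its proof, those in which $i$ has $h$ arise from the minimal states for $(h,\varnothing)$ by steps of the other agents, followed by enlarging $F$.
4. The value $\tau_{k+1}(h)$ determines the $k$-summaries of these minimal states. Indeed, the $j$-histories in $\mathrm{past}(h)$ are the prefixes of $\mathrm{last}_j(h)$. All set components of $\tau_k$ grow along a history, so $\tau_k(\mathrm{last}_j(h))$ is the largest of their values. By steps 1–3, $\tau_{k+1}(h)$ thus effectively determines the $k$-summaries of all states in which $i$ has $h$.
5. We show by induction that, for $\psi$ of knowledge depth at most $k$, the truth of $K_i\psi$ at $h$ is computable from $\tau_{k+1}(h)$. The atoms and the maximal $K$-subformulas of $\psi$ are computable from $k$-summaries. So $\psi$ becomes a linear-time temporal formula over the graph of step 2. Whether such a formula holds on all infinite paths from a vertex of a finite graph is decidable, by standard LTL model checking. Apply this to the vertices from step 4.

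By step 1, agents can maintain their $\tau_k$-values while exchanging only these values. This proves the second claim. ∎

**Proof of Theorem 6.2.** Let $h$ be an $i$-history and $j$ the other agent. For consistent $h$, let $\mu_k(h)$ be the $k$-summary of the pair $(h,\mathrm{last}_j(h))$, allowing $\bot$. For inconsistent $h$, let $\mu_k(h)$ be $\tau_0(h)$ together with a flag. By step 4 above, $\tau_{k+1}(h)$ determines $\mu_k(h)$ for consistent $h$. Hence $\mu_{k+1}$ always determines $\mu_k$.

1. The set of values $\mu_k(h\cdot X)$, over *all* steps $X$, is computable from $\mu_k(h)$. An inconsistent history stays inconsistent. Any history can be made inconsistent, with any further events, by including both initial $j$-histories in $X$.

   For the remaining case, let $h\cdot X$ be consistent and put $y=\mathrm{last}_j(h\cdot X)$. All messages in $X$ are prefixes of $y$, and all messages in $y$ are prefixes of $h$. If $y\ne\mathrm{last}_j(h)$, then $y\in X$. So the consistent outcomes are exactly those obtained from $(h,\mathrm{last}_j(h))$ as follows. First $j$ takes zero or more fault-free steps, where moving from $\bot$ to an initial history counts as a step. Then $i$ takes a fault-free step, which includes $j$'s current history if $j$ has moved. This process can be carried out on summaries.

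2. Once $F\ne\varnothing$, both agents can append arbitrary steps, and every pair of histories forms a state.

3. Abstract a state by its $(k+1)$-summary if $F=\varnothing$, and by $(F,\mu_k(h_1),\mu_k(h_2))$ otherwise. The abstraction always determines $F$ and both $\mu_k$-values. By steps 1 and 2, and by step 2 of the previous proof, it also determines the abstractions of the successors.

4. The value $\mu_{k+1}(h)$ effectively determines the abstractions of all states in which $i$ has $h$. The fault-free ones exist iff $h$ is consistent, and are reached from the minimal states by steps of $j$. In the others, $j$ has an arbitrary history, and the possible $\mu_k$-values are computable by step 1.

The induction in step 5 of the previous proof now applies with $\mu$ in place of $\tau$. ∎

**Proof of Theorem 6.4.** Truth at a point of a run depends only on the continuation from that point. Write $\rho\le\rho'$ if the continuations $\rho,\rho'$ have the same fault set at each time, and each history in $\rho$ is a prefix of the corresponding one in $\rho'$. We show by induction that a positive formula true at the start of $\rho$ is true at the start of $\rho'$.

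1. The cases of atoms, $\mathit{faulty}_j$, $\wedge$, $\vee$ and $\Box$ are immediate.
2. Let $h\preceq h'$ be $j$-histories. Suppose that $\psi$ holds at the start of all idle continuations of all minimal states for $h$, as it does when $B_j\psi$ holds at $h$. Let $\eta'$ be any continuation of a state with fault set $F\not\ni j$ in which $j$ has $h'$.
3. Since $\mathrm{cone}_F(h)\subseteq\mathrm{cone}_F(h')$, the set $F$ is viable for $h$, and the first state of $\eta'$ extends a minimal state for $(h,F)$. This minimal state has an idle continuation $\eta\le\eta'$. By induction, $\psi$ holds at the start of $\eta'$. Hence $B_j\psi$ holds at $h'$.

This completes the induction. Steps 2 and 3 with $h'=h$ prove the stated equivalence.

For decidability, note that there are finitely many minimal states. Up to repetition of states, an idle continuation is given by a strictly increasing sequence of fault sets, of which there are finitely many. Finite repetition of a state does not affect formulas whose only temporal operator is $\Box$. The belief subformulas of $\varphi$ are evaluated recursively by the same procedure. ∎
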